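# Checkable Predictions: The Minimax Budget for Prediction-Powered Evaluation of Binary Rubrics, up to Universal Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference treats a gold label as an indivisible purchase. Many gold labels, however, are functions of smaller human judgments, and an autorater can point to the judgments that support its verdict. We determine what such checkable claims are worth in the worst case. We allow any binary rubric on finitely many priced judgments, any claim format, and any number of autoraters whose joint cost lies between the maximum and the sum of their prices. We seek a confidence interval that has coverage $1-\delta$ under every distribution, and width at most $2\varepsilon$ when autoraters of price $t$ make false claims at rate at most $\eta(t)$, for a nonincreasing function $\eta$. If the error bounds exceed $64\varepsilon$, the least budget is, up to universal constants,
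$$
\frac{\log(1/\delta)}{\varepsilon^2}\left(\sqrt A+\int_0^V\sqrt{\eta(t)}\,d\sqrt t+\int_V^R\eta(t)\,d\sqrt t\right)^2 .
$$
Here $A\le V\le R$ are the human costs of labeling from a trusted claim, verifying an untrusted claim, and labeling from scratch. The lower bound holds for all adaptive procedures, and the upper bound needs no knowledge of $\eta$. We also treat smaller error rates. Even perfect autoraters leave a cost of order $V\log(1/\delta)/\varepsilon$.

## 1 Introduction

Evaluating an AI system means dividing a budget between human annotators and autoraters of varying price and quality. Multiple-Prediction-Powered Inference (MultiPPI; Cowen-Breen et al., 2026) finds the best fixed division when the target is a linear function of the means and the covariance is known.

The experiments of that paper suggest a question that its model cannot express. In one, the gold label records whether any step of a solution is wrong. In another, it is a majority of five judgments. The autoraters reason at length, or debate, and their output is then reduced to one bit. So the label has parts, and the autorater has opinions about those parts, but the estimator uses neither. *How much cheaper does valid evaluation become if annotators can check an autorater's argument instead of repeating its work?*

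To make this precise, let the label be $f(X)\in\{0,1\}$, where each coordinate of $X$ is a human judgment that can be bought separately. An autorater returns a **claim**, which is a set that it asserts contains $X$. Bare verdicts, lists of citations, and the assertion that one of two debaters is right are all claims. The goal is a confidence interval for $\mathbb E f(X)$ that remains valid however often the claims are false.

The answer is the formula in the abstract. The rubric and the claim format enter only through three query complexities, and the verification cost $V$ divides the autoraters into two groups. Those cheaper than $V$ should be run on random items to correct one another, as in a MultiPPI cascade. Their errors enter the formula through $\sqrt\eta$. Those more expensive than $V$ should be called only after a cheaper claim has failed a human check. In that range, errors enter through $\eta$ itself.

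Our contributions are the following.

- We characterize the **minimax budget in finite samples** for every binary rubric and claim format (Theorem 1). The constants do not depend on the rubric, the prices, or the number of autoraters.
- We give a procedure that attains this budget **without knowing the error rates**. It respects a hard budget and has valid coverage under every distribution.
- We find the **limits of all formats** at given error bounds (Corollary 2). The least possible verification cost is the fractional certificate complexity of the rubric, up to constants. Checkable claims can square the savings offered by bare verdicts, and can do no more.
- We derive a **test-time scaling law** (Section 5). Suppose errors decay like $t^{-\nu}$ and the target precision is finer than the error rates. With verdicts, the budget stays bounded as labels become harder only if $\nu>1$. With claims of bounded verification cost, the threshold is $\nu>1/2$.

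## 2 Related work

Prediction-powered inference (Angelopoulos et al., 2023a,b) corrects predictions with a sample of gold labels. MultiPPI extends it to priced subsets of predictors, and is closely related to multilevel best linear unbiased estimation (Schaden and Ullmann, 2020; Dixon et al., 2025). Active methods choose labels or predictors according to the input (Zrnic and Candès, 2024; Angelopoulos et al., 2025; Brawand et al., 2026). Dorner et al. (2025) and Mani et al. (2025) study limits on the gains. All of these works buy a gold label whole. A recent study of partitioned human supervision (arXiv:2510.22500) estimates accuracy from one kind of partial label, namely complementary labels. We know of no earlier budget characterization that covers both priced autoraters and partial inspection of a general rubric.

Our estimator uses the telescoping sum of multilevel Monte Carlo (Giles, 2008). For bare verdicts, our formula reduces to the familiar multilevel cost, and related lower bounds for quadrature appear in Creutzig et al. (2009). Refining only unresolved samples is the idea of selective refinement (Elfverson et al., 2016). There, trusted error bounds identify those samples. Here they must be found by a costly and fallible test.

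The cost of checking a complete prediction is the randomized certificate complexity of Aaronson (2008), whose description by a linear program is known (see also Tal, 2013). Our Lemma 4 is a version, for priced queries, of the hard-distribution theorem of Ben-David and Blais (2020). We prove it using their idea of scoring forecasts. The new step in the lower bound is to combine such distributions with autoraters of all prices, so that the contributions of different prices add.

Work on debate (Irving et al., 2018; Brown-Cohen et al., 2024) shows how a judge can decide with few queries when one side plays honestly and competently. We quantify the cost of inference when that premise can fail on some items.

## 3 Preliminaries

**Rubrics.** Let $\mathcal X\subseteq\Lambda^m$ for a finite alphabet $\Lambda$, and let $f:\mathcal X\to\{0,1\}$ be nonconstant. Write $F_y=f^{-1}(y)$. A human reveals coordinate $i$ at price $w_i>0$.

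**Claims.** A *format* is a family $\mathcal S$ of nonempty subsets of $\mathcal X$ whose union is $\mathcal X$. Its members are *claims*, and a claim $S$ is *true* for $x$ if $x\in S$. Write $S^y=S\cap F_y$. Two basic formats are *verdicts*, $\{F_0,F_1\}$, and *worksheets*, $\{\{x\}:x\in\mathcal X\}$.

**Autoraters.** There are $k\ge1$ autoraters with prices $0<\gamma_1\le\dots\le\gamma_k$. Items $(X,S_1,\dots,S_k)$ are i.i.d. from a distribution $P$ on $\mathcal X\times\mathcal S^k$, and calling autorater $j$ reveals $S_j$. Calling a set $I$ of autoraters on one item costs $c_I$ in total. We assume that $c_I$ is monotone in $I$ and that
$$
\max_{j\in I}\gamma_j\le c_I\le\sum_{j\in I}\gamma_j .
$$
This covers additive prices, parallel latency, and checkpoints of a single reasoning trace. The target is $\theta(P)=\mathbb E_Pf(X)$.

Given bounds $1\ge\eta_1\ge\dots\ge\eta_k\ge0$, let
$$
\mathcal P_\eta=\{P:\ P(X\notin S_j)\le\eta_j\text{ for all }j\}.
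$$
Errors may be arbitrarily dependent across autoraters. The *error curve* is $\eta(t)=\min\{\eta_j:\gamma_j\le t\}$, with $\eta(t)=1$ for $t<\gamma_1$.

### 3.1 Three costs of a label

Let $E_0,E_1\subseteq\mathcal X$ be disjoint. Consider randomized decision trees on the human judgments that, for every $x\in E_0\cup E_1$, name the set containing $x$ with probability at least $2/3$. Let $D(E_0,E_1)$ be the least $d$ such that some such tree never spends more than $d$. It is zero exactly when one of the sets is empty. Define
$$
A=\max_{S\in\mathcal S}D(S^0,S^1),\qquad V=\max_{S\in\mathcal S,\ y\in\{0,1\}}D(S^y,F_{1-y}),\qquad R=D(F_0,F_1).
$$
The **adjudication cost** $A$ is the cost of finding the label when the claim is known to be true. The **verification cost** $V$ is the cost of distinguishing a correct label backed by a true claim from an incorrect label. The **labeling cost** $R$ is the randomized query complexity of $f$. We have $0\le A\le V\le R$ and $V>0$.

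## 4 Inference with checkable predictions

A *procedure with budget $B$* queries judgments and autoraters on any items, spends at most $B$ on every run, and returns an interval $\mathcal C$. It may randomize, adapt to all previous answers, and return to earlier items.

**Definition 1.** A procedure is **valid** if $\Pr_P(\theta(P)\in\mathcal C)\ge1-\delta$ for every $P$. It is **precise on $\mathcal P_\eta$** if $\Pr_P(|\mathcal C|\le2\varepsilon)\ge1-\delta$ for every $P\in\mathcal P_\eta$.

**Question 1.** What is the infimum $B^*$ of the budgets that admit a procedure that is valid and precise on $\mathcal P_\eta$?

All proofs are in Appendix B. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide universal constants unless stated otherwise.

### 4.1 The minimax budget

For $\beta\ge0$, let $\eta^\beta(t)=\eta(t)\mathbf 1\{\eta(t)>\beta\}$. With $d\sqrt t=dt/(2\sqrt t)$, set
$$
\Phi_\beta=\sqrt A+\int_0^V\sqrt{\eta^\beta(t)}\,d\sqrt t+\int_V^R\eta^\beta(t)\,d\sqrt t,\qquad \Phi=\Phi_0 .
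$$

**Theorem 1 (Minimax budget).** *There are universal constants $c,C>0$ such that, in the setting of Section 3, for all $0<\varepsilon\le1/100$ and $0<\delta\le1/8$,*
$$
c\left(\frac{\Phi_{64\varepsilon}^2}{\varepsilon^2}+\frac V\varepsilon\right)\log\frac1\delta\ \le\ B^*\ \le\ C\left(\frac{\Phi_{c\varepsilon}^2}{\varepsilon^2}+\frac V\varepsilon\right)\log\frac1\delta .
$$
*The upper bound is attained by a procedure that is valid at every budget and does not depend on $\eta_1,\dots,\eta_k$. In particular, if $\eta_k>64\varepsilon$, then*
$$
B^*\asymp\Phi^2\varepsilon^{-2}\log(1/\delta).
$$

In every regime, the two bounds agree up to constant factors in the budget and in $\varepsilon$. The term $V/\varepsilon$ is the cost of ruling out a small fraction of undetected errors. It is present even when all $\eta_j=0$.

For a single autorater with price $\gamma\le V$ and error bound $\eta$, evaluating the integrals gives
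$$
\Phi^2\asymp\gamma+A+\eta V+\eta^2R. \tag{1}
$$
Verdicts have $A=0$ and $V=R$, so (1) becomes the usual prediction-powered cost $\gamma+\eta R$. Checkable claims replace $\eta R$ by $A+\eta V+\eta^2R$.

### 4.2 What a format can achieve

The *fractional certificate complexity* of $f$ is
$$
\mathrm{FC}(f)=\max_{x\in\mathcal X}\ \min\Big\{\sum_iw_iq_i:\ q\ge0,\ \sum_{i:\,x_i\ne x_i'}q_i\ge1\text{ whenever }f(x')\ne f(x)\Big\}.
$$

**Corollary 2.** *Fix the rubric, the prices and the error bounds. Let subscripts indicate the worksheet and verdict formats.*

1. *We have $\mathrm{FC}(f)/3\le V_{\rm sheet}\le12\,\mathrm{FC}(f)$. Every format has $V\ge V_{\rm sheet}$ and $\Phi\ge\Phi_{\rm sheet}$.*
2. *Every format satisfies $R/\Phi^2\le\big(R/\Phi_{\rm verdict}^2\big)^2$.*

Without useful autoraters $\Phi^2\asymp R$, so $R/\Phi^2$ measures the savings. By (1), the square in part 2 is attained, up to constants, when $V\le\eta R$ and $\gamma+A\le\eta^2R$.

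These comparisons hold the error bounds fixed. A more detailed claim is usually more likely to be false. Theorem 1 lets one compare formats at their actual error rates.

### 4.3 Procedure

The procedure has three ingredients, specified in Appendix A.

1. **Label provisionally.** At geometrically spaced prices up to $V$, call an autorater and adjudicate its claim as if it were true.
2. **Audit and escalate.** Try to confirm the best provisional label by a sequential human check. If this fails, call more expensive autoraters until a claim passes verification. Label from scratch as a last resort.
3. **Telescope.** Form a sequence of increasingly reliable labelers from these steps, and estimate the mean differences between consecutive ones. Pilot samples choose the sample sizes and the last level.

Verification is itself noisy, and making every check reliable would cost an extra logarithmic factor. The procedure therefore checks most items at constant confidence and progressively fewer items at higher confidence.

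## 5 Three evaluation settings

We take $w_i=1$ and $\eta_k>64\varepsilon$, so that $B^*\asymp\Phi^2\varepsilon^{-2}\log(1/\delta)$.

**Setting 1: Factuality with citations or debate.** A response makes $n$ statements, and $x_{ij}\in\{0,1\}$ records whether source $j\in\{1,\dots,n\}$ supports statement $i$. The label is $1$ if every statement has a supporting source. This is the Tribes function, for which $R\asymp n^2$ (Jain and Klauck, 2010).

In the *citation* format, a claim either cites one supporting source per statement or names an unsupported statement. Reading $n$ judgments verifies such a claim. Also $\mathrm{FC}(f)\ge n$, as an input with exactly one $1$ per row shows. Hence $A=0$ and $V\asymp n$. Take one autorater with $\gamma=1$ and $\eta=1/n$. Then $\Phi^2$ has order $n^2$ without the autorater, $n$ with verdicts, and $1$ with citations.

In the *debate* format, one side supplies citations, the other names an unsupported statement, and the claim is that one side is entirely right. The two sides disagree on a single judgment, so $A=1$ and $V\asymp n$. If a debate costs $\gamma\le V$, then $\Phi^2\asymp\gamma+1+\eta n+\eta^2n^2$. Here $\eta$ bounds the probability that neither side is right.

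**Setting 2: Process errors.** Let the label be the OR of $m$ step-level error indicators. The all-zero input gives $\mathrm{FC}(f)=m$, so every format has $V\ge m/3\ge R/3$. Since $\eta$ is nonincreasing, $\Phi\ge\Phi_{\rm verdict}/\sqrt3$. For this rubric, no format improves the worst-case budget by more than a constant at the same error bounds.

**Setting 3: Test-time scaling.** Suppose $A\le1\le V$. Let the autoraters have prices $1,2,4,\dots$ up to $R$, and error bounds $\eta_j=\gamma_j^{-\nu}$. Integration gives the following orders for $\Phi^2$, with constants depending on $\nu$.

| Exponent | Verdicts | Claims with verification cost $V$ |
|---|---|---|
| $\nu>1$ | $1$ | $1$ |
| $\nu=1$ | $\log^2(2R)$ | $\log^2(2V)$ |
| $1/2<\nu<1$ | $R^{1-\nu}$ | $V^{1-\nu}$ |
| $\nu=1/2$ | $R^{1/2}$ | $V^{1/2}+\log^2(R/V)$ |
| $0<\nu<1/2$ | $R^{1-\nu}$ | $V^{1-\nu}+R^{1-2\nu}$ |

## 6 Conclusion

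For binary rubrics, the worst-case cost of valid evaluation is determined, up to constants, by the autoraters' error curve and three human costs. The verification cost marks the price above which autoraters should be reserved for items that have failed a check.

The result is minimax over $\mathcal P_\eta$, so particular distributions may be easier. The constants are large and have not been optimized. The procedure takes decision trees for the three human tasks as subroutines, and we do not address how to find optimal ones. Real-valued rubrics and noisy human judgments remain open.

## References

- S. Aaronson. Quantum certificate complexity. *J. Comput. Syst. Sci.*, 2008.
- A. Angelopoulos, S. Bates, C. Fannjiang, M. Jordan, T. Zrnic. Prediction-powered inference. *Science*, 2023a.
- A. Angelopoulos, J. Duchi, T. Zrnic. PPI++: Efficient prediction-powered inference. arXiv:2311.01453, 2023b.
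- A. Angelopoulos, J. Eisenstein, J. Berant, A. Agarwal, A. Fisch. Cost-optimal active AI model evaluation. arXiv:2506.07949, 2025.
- S. Ben-David, E. Blais. A new minimax theorem for randomized algorithms. *FOCS*, 2020.
- N. Brawand et al. Active multiple-prediction-powered inference. arXiv:2605.08429, 2026.
- J. Brown-Cohen, G. Irving, G. Piliouras. Scalable AI safety via doubly-efficient debate. *ICML*, 2024.
- C. Cowen-Breen, A. Agarwal, S. Bates, W. Cohen, J. Eisenstein, A. Globerson, A. Fisch. Multiple-prediction-powered inference. arXiv:2603.27414, 2026.
- J. Creutzig, S. Dereich, T. Müller-Gronbach, K. Ritter. Infinite-dimensional quadrature and approximation of distributions. *Found. Comput. Math.*, 2009.
- T. Dixon, A. Gorodetsky, J. Jakeman, A. Narayan, Y. Xu. Optimally balancing exploration and exploitation to automate multi-fidelity statistical estimation. arXiv:2505.09828, 2025.
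- F. Dorner, V. Nastl, M. Hardt. Limits to scalable evaluation at the frontier: LLM as judge won't beat twice the data. *ICLR*, 2025.
- D. Elfverson, F. Hellman, A. Målqvist. A multilevel Monte Carlo method for computing failure probabilities. *SIAM/ASA J. Uncertain. Quantif.*, 2016.
- M. Giles. Multilevel Monte Carlo path simulation. *Oper. Res.*, 2008.
- G. Irving, P. Christiano, D. Amodei. AI safety via debate. arXiv:1805.00899, 2018.
- R. Jain, H. Klauck. The partition bound for classical communication complexity and query complexity. *CCC*, 2010.
- P. Mani, P. Xu, Z. Lipton, M. Oberst. No free lunch: Non-asymptotic analysis of prediction-powered inference. arXiv:2505.20178, 2025.
- D. Schaden, E. Ullmann. On multilevel best linear unbiased estimators. *SIAM/ASA J. Uncertain. Quantif.*, 2020.
- A. Tal. Properties and applications of Boolean function composition. *ITCS*, 2013.
- Towards scalable oversight via partitioned human supervision. arXiv:2510.22500, 2025.
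- T. Zrnic, E. Candès. Active statistical inference. *ICML*, 2024.

## Appendix A. Detailed specification of the algorithm

We charge every query its full price, including repeated queries. This can only overstate the true cost. Running a decision tree *with error $\sigma$* means taking the majority of $O(1+\log(1/\sigma))$ independent runs.

Let $t_s=4^sV$ for $s\in\mathbb Z$, and let $\rho$ be the least $s\ge1$ with $t_s\ge R$. Let $S(t)$ be the claim of the last autorater with price at most $t$, or a fixed claim if there is none. On $\mathcal P_\eta$, this claim is false with probability at most $\eta(t)$. Let $\alpha=4^{-h}$ be the largest power of $4$ not exceeding $\varepsilon/1024$, so that $h\ge5$.

### A.1 Provisional labels

For $s\le0$, set $Y_s=0$ if $t_s<\max(A,\gamma_1)$. Otherwise obtain $S=S(t_s)$, and let $Y_s$ be the result of distinguishing $S^0$ from $S^1$ with error $(A/t_s)^2$. If $A=0$, this needs no human query. In all cases $Y_s$ costs $O(t_s)$. On $\mathcal P_\eta$,
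$$
\Pr\big(X\notin S(t_s)\text{ or }Y_s\ne f(X)\big)\le e_s:=\min\{1,\ \eta(t_s)+(A/t_s)^2\}. \tag{2}
$$
Call an item *good* if $X\in S(t_0)$ and $Y_0=f(X)$.

### A.2 Audits

By the definition of $V$, each pair $(S,y)$ has a *test* of cost at most $V$. The test passes with probability at least $2/3$ if $x\in S^y$, and at most $1/3$ if $f(x)\ne y$.

**Confirm$(a,b)$**, for integers $1\le a\le b$. Repeat the test of $(S(t_0),Y_0)$ at most $100b$ times. Stop and confirm $Y_0$ as soon as passes exceed failures by $2a$. This has three properties.

- A wrong label is confirmed with probability at most $4^{-a}$, because $2^{\text{passes}-\text{failures}}$ is then a supermartingale.
- A good item uses at most $6a$ tests on average, by Wald's identity with drift at least $1/3$.
- A good item goes unconfirmed with probability at most $e^{-100b/72}\le4^{-b}$. Indeed, the walk would have to end at least $100b/6$ below its mean, and Hoeffding's inequality applies.

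**Check$(S,\sigma)$.** Run the tests of $(S,0)$ and $(S,1)$, each with error $\sigma/2$. If exactly one passes, return its label. Otherwise return nothing. For every $x$, a wrong label is returned with probability at most $\sigma$. If $x\in S$, the correct label is returned with probability at least $1-\sigma$.

The next two definitions depend on an integer $0\le g<h$, chosen in A.3.

**Audit at confidence $n$**, for $g<n\le h$.

1. Compute $Y_0$ and run Confirm$(n-g,n)$. If it confirms, stop with label $Y_0$ and *depth* $N=0$.
2. At stages $s=1,\dots,\rho-1$, run Check$(S(t_s),4^{-n-s})$. At the first stage that returns a label, stop with that label and depth $N=s$.
3. If no label was found, set $N=\rho+G$. Here $G$ is an independent positive integer with $\Pr(G>i)=4^{-i}$ for $i\ge0$.

**Labeler $Z_n$**, for $n>g$. Run the audit at confidence $n\wedge h$, omitting stages beyond $n$. Output its label if it finds one. Otherwise output $0$ if $n<\rho$, and label from scratch with error $4^{\rho-n}$ if $n\ge\rho$. Set $Z_g=Y_0$.

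The variable $G$ costs nothing. It ensures that $\Pr(N>n)$ bounds the probability that $Z_n$ finds no label and then answers incorrectly.

### A.3 One run

The *add-one estimate* from i.i.d. draws $\xi_1,\dots,\xi_{1/\alpha}\in[0,\tau]$ is
$$
\hat\xi=\frac{\tau+\sum_i\xi_i}{1+1/\alpha}.
$$

1. Run Confirm$(1,h)$ on $1/\alpha$ items. Let $\hat p$ be the add-one estimate of the probability $p$ of not confirming. Let $q=4^{-g}$ be the smallest power of $4$ that is at least $\min(1,100\hat p)$. Since $\hat p\ge\alpha/2$, we have $0\le g<h$.
2. Audit $1/\alpha$ fresh items at confidence $h$. Let $L$ be the maximum of $h$ and their depths.
3. Choose $s_0<0$ with $t_{s_0}<\gamma_1$, and form the sequence
$$
0=Y_{s_0},\ \dots,\ Y_0=Z_g,\ Z_{g+1},\ \dots,\ Z_L .
$$
Draw the difference of two consecutive labelers by running both on one fresh item. Return the estimate from Lemma 3 of the sum of the mean differences. This sum equals $\mathbb EZ_L$.

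### A.4 The interval

Start $r=\lceil C_1\log(1/\delta)\rceil$ independent runs, where $C_1$ is a large universal constant. Abandon each run before its cost exceeds $B/r$. If at least $3r/4$ runs finish, return the median of their estimates plus or minus $\varepsilon$. Otherwise return $[0,1]$.

## Appendix B. Proofs

### B.1 Multilevel estimation with unknown variances and costs

The add-one estimate satisfies
$$
\mathbb E\hat\xi\le\mathbb E\xi_1+\alpha\tau,\qquad \mathbb E\xi_1\cdot\mathbb E[1/\hat\xi]\le1. \tag{3}
$$
The first bound is immediate. For the second, take one more independent draw $\xi_0\le\tau$. The left side is at most $(1+1/\alpha)\,\mathbb E[\xi_0/\sum_{i\ge0}\xi_i]$, with $0/0=0$. By symmetry this is at most $1$.

**Lemma 3.** *Let $H_i\in\{-1,0,1\}$ be finitely many random variables, and let $d_i=\Pr(H_i\ne0)$. Suppose an independent draw of $H_i$ has mean cost $K_i$ and never costs more than a known $\tau_i>0$. Put*
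$$
M=\sum_i\sqrt{(d_i+\alpha)(K_i+\alpha\tau_i)}.
$$
*Without knowing $d_i$ or $K_i$, one can estimate $\sum_i\mathbb EH_i$ with mean squared error at most $\alpha^2$ and expected cost at most $4M^2/\alpha^2$.*

*Proof.* Form add-one estimates $\hat d_i$ and $\hat K_i$ from independent pilots. Set
$$
\hat U=\sum_i\sqrt{\hat d_i\hat K_i},\qquad n_i=\Big\lceil\alpha^{-2}\hat U\sqrt{\hat d_i/\hat K_i}\Big\rceil .
$$
Return the sum over $i$ of the means of $n_i$ fresh draws of $H_i$.

Given the pilots, this estimate is unbiased. Its variance is at most $\alpha^2W/\hat U$, where $W=\sum_id_i(\hat K_i/\hat d_i)^{1/2}$. Let $U=\sum_i(d_i\hat K_i)^{1/2}$. If $U=0$, the variance is zero. Otherwise Cauchy–Schwarz gives $U^2\le W\hat U$, so $W/\hat U\le W^2/U^2$. Conditionally on the $\hat K_i$, Minkowski's inequality and (3) give $\mathbb EW^2\le U^2$. This proves the error bound.

The pilots and the rounding cost at most $3\sum_iK_i/\alpha\le3M^2/\alpha^2$ in expectation. The remaining expected cost is
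$$
\alpha^{-2}\,\mathbb E\Big[\hat U\cdot\sum_iK_i\sqrt{\hat d_i/\hat K_i}\Big].
$$
By Minkowski's inequality, independence and (3), both factors have $L^2$ norm at most $M$. ∎

### B.2 Proof of the upper bound in Theorem 1

**Step 1: Accuracy under every $P$.** A wrong label fails Confirm$(1,h)$ with probability at least $3/4$, so $\Pr(Y_0\ne f(X))\le4p/3$. By (3) and Markov's inequality, $p\le50\hat p$ with probability at least $49/50$. In that case
$$
\Pr(Y_0\ne f(X))\le q. \tag{4}
$$

Fix $g$ satisfying (4). An audit at confidence $n$ returns a wrong label with probability at most $q4^{-(n-g)}+\sum_{s\ge1}4^{-n-s}\le2\cdot4^{-n}$. Hence, with $N$ the depth at confidence $n\wedge h$,
$$
\Pr(Z_n\ne f(X))\le2\cdot4^{-(n\wedge h)}+\Pr(N>n). \tag{5}
$$

Let $u_n=\Pr(N>n)$ at confidence $h$. This sequence decreases to zero. If $u_L>4\alpha$, then every pilot depth is at most the largest $n$ with $u_n>4\alpha$. That event has probability at most $(1-4\alpha)^{1/\alpha}<1/50$. Otherwise (5) gives $|\mathbb EZ_L-\theta|\le6\alpha$.

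By Lemma 3 and Chebyshev's inequality, the estimate is within $10\alpha$ of $\mathbb EZ_L$ with probability at least $0.99$. So a run without a cost cap has error at most $16\alpha\le\varepsilon$ with probability at least $0.95$.

**Step 2: Two sums.** From now on let $P\in\mathcal P_\eta$. Set $\beta=\alpha/100$ and $\Psi=\Phi_\beta+\sqrt{\alpha V}$. Any nonnegative nonincreasing function $\phi$ satisfies
$$
\phi(t_s)\sqrt{t_s}\le2\int_{t_{s-1}}^{t_s}\phi\,d\sqrt t .
$$
Apply this to $\sqrt{\eta^\beta}$. Since $\eta\le\eta^\beta+\beta$ and $\sum_s\min(1,A/t_s)\sqrt{t_s}\lesssim\sqrt A$, we obtain
$$
\sum_{s\le0}\sqrt{(e_s+\alpha)t_s}\lesssim\Psi. \tag{6}
$$

Define the nonincreasing sequence
$$
z_0=e_0,\qquad z_s=\eta(t_s)\ \ (1\le s<\rho),\qquad z_s=4^{\rho-s}z_{\rho-1}\ \ (s\ge\rho).
$$
By (2) and the properties of Confirm, Check and $G$, the depth at confidence $n$ satisfies
$$
\Pr(N>s)\le z_s+4^{1-n-s}\qquad(s\ge0). \tag{7}
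$$

We have $\sum_{s:\,z_s>\beta}z_s\sqrt{t_s}\lesssim\Psi$. The term $s=0$ is controlled by (6). The terms $1\le s<\rho$ total at most $2\int_V^R\eta^\beta\,d\sqrt t$. The remaining terms form a geometric tail, which is empty unless $z_{\rho-1}>\beta$.

Let $L^*$ be the least $n\ge h$ with $z_n\le\beta$. If $L^*=h$, then $\alpha\sqrt{t_{L^*}}=\sqrt{\alpha V}$. Otherwise $z_{L^*-1}>\beta$, and so $\alpha\sqrt{t_{L^*}}\le200z_{L^*-1}\sqrt{t_{L^*-1}}\lesssim\Psi$. In both cases,
$$
\sum_{s=0}^{L^*}(z_s+\alpha)\sqrt{t_s}\lesssim\Psi. \tag{8}
$$

**Step 3: The pilots.** By (7) and a union bound,
$$
\Pr(L>L^*)\le\alpha^{-1}\big(\beta+4^{1-h-L^*}\big)\le1/50 .
$$
Also $p\le e_0+\alpha$, so $\mathbb Eq\le400(e_0+2\alpha)$. By Markov's inequality and (6), with probability at least $49/50$,
$$
\sqrt{qV}\lesssim\Psi. \tag{9}
$$
Let $\mathcal E$ be the event that (4), (9) and $L\le L^*$ all hold. Then $\Pr(\mathcal E)\ge47/50$.

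**Step 4: The quantity $M$ on $\mathcal E$.** The difference $Y_s-Y_{s-1}$ costs $O(t_s)$ and is nonzero with probability at most $2e_{s-1}$. By (6), these differences contribute $O(\Psi)$ to $M$.

Now consider $Z_n-Z_{n-1}$ for $g<n\le L^*$. Its worst-case cost is $\tau_n=O(t_n+n^2V)=O(t_n)$. By (4), (5) and (7),
$$
d_n\lesssim4^{-n}+\alpha+z_{n-1}.
$$
Its mean cost satisfies
$$
K_n\lesssim(n-g)V+(e_0+q)n^2V+\sum_{s=1}^n(1+n-s)\,z_{s-1}t_s. \tag{10}
$$
The three terms account for the following costs.

- The first pays for $Y_0$ and for Confirm on good items.
- The second pays for Confirm on other items and for the human tests in Check. These cost $O(n^2V)$ and are needed with probability $O(e_0+q)$.
- The third pays for autorater calls and labeling from scratch. Stage $s$ is reached with probability $\Pr(N>s-1)$, and its call costs at most $t_s$. If $n\ge\rho$, labeling from scratch occurs with probability $\Pr(N>\rho-1)$ and costs $O((1+n-\rho)t_\rho)$. We bound these probabilities by (7), whose last term contributes $O(qn^2V)$ in total.

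Divide (10) by $\sqrt{t_n}=2^n\sqrt V$, sum over $n$, and exchange the order of summation. By (6), (8) and (9),
$$
\sum_{n=g+1}^{L^*}\frac{K_n}{\sqrt{t_n}}\lesssim\sqrt{qV}+(e_0+q)\sqrt V+\sum_{s=1}^{L^*}z_{s-1}\sqrt{t_s}\lesssim\Psi. \tag{11}
$$
The inequality of arithmetic and geometric means gives
$$
\sqrt{(d_n+\alpha)(K_n+\alpha\tau_n)}\lesssim(d_n+\alpha)\sqrt{t_n}+K_n/\sqrt{t_n}.
$$
Since $\sum_{n>g}4^{-n}\sqrt{t_n}=\sqrt{qV}$, the bounds (8), (9) and (11) yield $M\lesssim\Psi$.

**Step 5: Total cost.** The first pilot has expected cost $O(V(1+e_0h)/\alpha)$. This is $O(\Psi^2/\alpha^2)$, by (6) and $h\le1/\alpha$.

On $\mathcal E$, the second pilot costs the same as if its audits were cut after stage $L^*$. Given any $g$ satisfying (9), the cut audits have expected total cost at most
$$
K_{L^*}/\alpha\lesssim\Psi\sqrt{t_{L^*}}/\alpha\lesssim\Psi^2/\alpha^2,
$$
by (11) and (8). Lemma 3 gives the same bound for the final step.

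Thus $\mathbb E[\text{cost}\cdot\mathbf 1_{\mathcal E}]\lesssim\Psi^2/\alpha^2$. By Markov's inequality, with probability at least $0.9$ a run costs
$$
O(\Psi^2/\alpha^2)=O\big(\Phi_{c\varepsilon}^2/\varepsilon^2+V/\varepsilon\big),
$$
where $c$ is small enough that $c\varepsilon\le\beta$.

**Step 6: The interval.** Under every $P$, Step 1 and Hoeffding's inequality show that, with probability at least $1-\delta$, fewer than $r/4$ uncapped runs would err by more than $\varepsilon$. The median of any $3r/4$ or more runs is then within $\varepsilon$ of $\theta$. So the procedure is valid at every budget.

If $P\in\mathcal P_\eta$ and $B$ is at least the stated upper bound, Step 5 and Hoeffding's inequality show that at least $3r/4$ runs finish with probability at least $1-\delta$. So the procedure is precise. ∎

### B.3 Two lemmas for the lower bound

Identify each node $v$ of a deterministic decision tree with the set of inputs that reach it. For distributions $\mu_0,\mu_1$, define, with $0/0=0$,
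$$
\Delta_v=\frac{(\mu_1(v)-\mu_0(v))^2}{\mu_0(v)+\mu_1(v)},\qquad\Delta(\tau)=\sum_{\text{leaves }\ell\text{ of }\tau}\Delta_\ell .
$$
If $\mu_1(v)>3\mu_0(v)$, then $\mu_0(v)+\mu_1(v)\le4\Delta_v$. In all cases, therefore,
$$
\Delta_v\le\mu_0(v)+\mu_1(v)\le4\mu_0(v)+4\Delta_v. \tag{12}
$$

**Lemma 4** (after Ben-David and Blais, 2020). *Let $E_0,E_1\subseteq\mathcal X$ be disjoint and nonempty. There are distributions $\mu_0$ on $E_0$ and $\mu_1$ on $E_1$ such that every deterministic tree $\tau$ on the human judgments satisfies*
$$
\Delta(\tau)\le1280\,\frac{\mathbb E_{\mu_0}\mathrm{cost}(\tau)}{D(E_0,E_1)} .
$$

*Proof.* Let $\chi=-1$ on $E_0$ and $\chi=1$ on $E_1$, and put $\lambda=20/D(E_0,E_1)$. A *bet* is a deterministic tree with an output $b\in[-1,1]$ at each leaf. Its payoff on $x$ is $\chi b-b^2-\lambda\,\mathrm{cost}$.

Suppose some finite mixture of bets has positive expected payoff on every $x\in E_0\cup E_1$. Repeat it independently until the sum $Z$ of its outputs leaves $(-2,2)$, and answer according to the sign of $Z$.

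Since $e^{-u}\le1-u+u^2$ on $[-1,1]$, the process $e^{-\chi Z}$ is a supermartingale. The answer is therefore wrong with probability at most $e^{-2}$. Each repetition has drift $\mathbb E[\chi b]>\lambda\,\mathbb E\,\mathrm{cost}$, and $\chi Z\le3$ throughout. By Wald's identity, the expected total cost is at most $3/\lambda$. Aborting before the cost exceeds $18/\lambda$ raises the error to at most $e^{-2}+1/6<1/3$. This contradicts $18/\lambda<D(E_0,E_1)$.

So the convex hull of the payoff vectors misses the open positive orthant. By separation, some distribution $\mu$ gives every bet nonpositive expected payoff. Taking $b=\mathbb E_\mu[\chi\mid\ell]/2$ at leaf $\ell$ yields
$$
\mathbb E_\mu\big(\mathbb E_\mu[\chi\mid\ell]\big)^2\le4\lambda\,\mathbb E_\mu\mathrm{cost}(\tau).
$$
The tree with no queries shows that $\mathbb E_\mu\chi=0$. Hence $\mu=(\mu_0+\mu_1)/2$, with $\mu_y$ supported on $E_y$. The last inequality becomes
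$$
\Delta(\tau)\le4\lambda\big(\mathbb E_{\mu_0}\mathrm{cost}(\tau)+\mathbb E_{\mu_1}\mathrm{cost}(\tau)\big).
$$

Finally, let $\tau'$ be $\tau$ cut at the first node on each path with $\mu_1(v)>3\mu_0(v)$. The leaves below a cut node contribute at most $\mu_0(v)+\mu_1(v)\le4\Delta_v$, so $\Delta(\tau)\le4\Delta(\tau')$. Every internal node of $\tau'$ has $\mu_1\le3\mu_0$, so $\mathbb E_{\mu_1}\mathrm{cost}(\tau')\le3\,\mathbb E_{\mu_0}\mathrm{cost}(\tau')$. Therefore $\Delta(\tau)\le64\lambda\,\mathbb E_{\mu_0}\mathrm{cost}(\tau)$. ∎

A *strategy* is a deterministic tree on one item that may query both judgments and autoraters. Write $P_\tau$ for the law of the leaf reached by $\tau$ under $P$.

**Lemma 5.** *Let $P\in\mathcal P_\eta$, and let $Q$ satisfy $|\theta(Q)-\theta(P)|>2\varepsilon$. Suppose every strategy $\tau$ satisfies*
$$
\mathrm{KL}(P_\tau\|Q_\tau)\le\kappa\,\mathbb E_P\mathrm{cost}(\tau).
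$$
*Then $B^*\ge\log(1/\delta)/(3\kappa)$.*

*Proof.* Take a valid and precise procedure with budget $B$. It touches a bounded number of items, which we may number in order of first use. Condition on its random seed.

Let $\ell_i$ be the set of values of item $i$ consistent with the transcript. The transcript has log likelihood ratio $\sum_i\log(P(\ell_i)/Q(\ell_i))$. If all items except the $i$th are fixed, the procedure acts on item $i$ as a strategy with leaf $\ell_i$. So the $i$th summand has $P$-expectation at most $\kappa$ times the expected amount spent on item $i$. The transcript laws therefore have divergence at most $\kappa B$.

The event $\{\theta(P)\in\mathcal C,\ |\mathcal C|\le2\varepsilon\}$ has probability at least $1-2\delta$ under $P$, and at most $\delta$ under $Q$. By data processing,
$$
\kappa B\ge(1-2\delta)\log(1/\delta)-\log2\ge\tfrac13\log(1/\delta).\qquad∎
$$

### B.4 Proof of the lower bound in Theorem 1

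We apply Lemma 5 four times. We use $\mathrm{KL}(P\|Q)\le\sum(P-Q)^2/Q$, which is at most $2\sum(P-Q)^2/P$ when $Q\ge P/2$. Revealing additional information can only increase the divergence.

**(a) Adjudication.** Suppose $A>0$. Choose $S$ attaining $A$, and apply Lemma 4 to $(S^0,S^1)$. Let every autorater always return $S$. Under $P$, draw $X$ from $(\mu_0+\mu_1)/2$. Under $Q$, move weight $3\varepsilon$ from $\mu_0$ to $\mu_1$. Then $P\in\mathcal P_\eta$, and
$$
\mathrm{KL}(P_\tau\|Q_\tau)\le36\varepsilon^2\Delta(\tau)\lesssim\frac{\varepsilon^2}A\,\mathbb E_P\mathrm{cost}(\tau).
$$
Hence $B^*\gtrsim A\varepsilon^{-2}\log(1/\delta)$.

**(b) The verification floor.** Choose $(S,y)$ attaining $V$, and apply Lemma 4 to $(S^y,F_{1-y})$. Let every autorater always return $S$. Draw $X$ from $\mu_0$ under $P$, and from $(1-3\varepsilon)\mu_0+3\varepsilon\mu_1$ under $Q$. Then $P\in\mathcal P_\eta$. Since $Q\ge3\varepsilon(\mu_0+\mu_1)$,
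$$
\mathrm{KL}(P_\tau\|Q_\tau)\le3\varepsilon\Delta(\tau)\lesssim\frac\varepsilon V\,\mathbb E_P\mathrm{cost}(\tau).
$$
Hence $B^*\gtrsim V\varepsilon^{-1}\log(1/\delta)$.

**Items of varying difficulty.** The other two bounds share a construction. Put $\beta=64\varepsilon$, and let $n\ge1$ be least with $4^{-n}\le\beta$. For a cap $T\in\{V,R\}$, set $T_0=0$ and
$$
T_i=\sup\{t\in[0,T]:\eta(t)>4^{-i}\},\qquad p_i=4^{-i}/2\qquad(1\le i\le n).
$$
Then $0<T_1\le\dots\le T_n\le T$, and
$$
\eta\le4^{1-i}\ \text{ on }(T_{i-1},T_i),\qquad\eta^\beta=0\ \text{ on }(T_n,T). \tag{13}
$$

Under $P$, an item has *type* $i$ with probability $p_i$, and type $0$ with the remaining probability $p_0\ge5/6$. On type $0$, all claims will be true. On type $i\ge1$, autoraters with price below $T_i$ return one fixed claim $S$. The others return a true claim, chosen as a fixed function of $X$.

Any such $P$ lies in $\mathcal P_\eta$. Indeed, if $i$ is least with $\gamma_j<T_i$, then autorater $j$ errs with probability at most
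$$
\sum_{i'\ge i}p_{i'}<4^{-i}<\eta(\gamma_j)\le\eta_j .
$$
If there is no such $i$, it never errs.

**(c) Prices below $V$.** Take $T=V$, and take $S,y,\mu_0,\mu_1$ from (b). On type $0$, draw $X\sim\mu_0$ and let all autoraters return $S$. On the other types, draw $X\sim\mu_1$. By (13),
$$
J:=\sum_{i=1}^n2^{-i}\sqrt{T_i-T_{i-1}}\ \ge\ \frac12\int_0^V\sqrt{\eta^\beta}\,d\sqrt t .
$$
Obtain $Q$ by moving probability
$$
\omega_i=3\varepsilon\,2^{-i}\sqrt{T_i-T_{i-1}}\,/J
$$
from type $0$ to each type $i\ge1$. The mean changes by $3\varepsilon$, and $Q\ge P/2$. With $\kappa_0=18\varepsilon^2/J^2$, a telescoping sum gives
$$
\sum_{i\ge1:\,T_i\le t}\frac{\omega_i^2}{p_i}\le\kappa_0\min(t,V)\qquad\text{for all }t\ge0. \tag{14}
$$

Fix a strategy $\tau$. Let $\tau'$ be the tree of human queries that it follows when every autorater answers $S$. For a leaf $\ell$ of $\tau'$, let $\gamma(\ell)$ be the largest autorater price along that path, or $0$ if no autorater is called.

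Consider a richer observation. It reports the leaf $\ell$ of $\tau'$ containing $X$. If the type $i\ge1$ satisfies $T_i\le\gamma(\ell)$, it also reports $(i,X)$. This determines the transcript of $\tau$: either the whole item is revealed, or all calls along the path return $S$.

At a leaf $\ell$, let $\omega_\le$ be the sum of $\omega_i$ over the revealed types. Let $\omega_>$ and $p_>$ be the sums of $\omega_i$ and $p_i$ over the other types $i\ge1$. Abbreviate $\mu_0=\mu_0(\ell)$ and $\mu_1=\mu_1(\ell)$. This leaf contributes
$$
\mu_1\sum_{i\ge1:\,T_i\le\gamma(\ell)}\frac{\omega_i^2}{p_i}\ +\ \frac{\big(\omega_>(\mu_1-\mu_0)-\omega_\le\mu_0\big)^2}{p_0\mu_0+p_>\mu_1}
$$
to $\sum(P-Q)^2/P$.

By (12) and (14), the first term is at most $4\kappa_0(\mu_0\gamma(\ell)+V\Delta_\ell)$. Since $p_0\ge\sum_{i\ge1}p_i$, the second is at most
$$
2\frac{\omega_>^2}{p_>}\Delta_\ell+2\frac{\omega_\le^2}{p_0}\mu_0\ \le\ 2\kappa_0V\Delta_\ell+2\kappa_0\gamma(\ell)\mu_0 .
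$$
The last step uses Cauchy–Schwarz and (14). Summing over leaves,
$$
\mathrm{KL}(P_\tau\|Q_\tau)\le12\kappa_0\big(\mathbb E_{\mu_0}\gamma(\ell)+V\Delta(\tau')\big).
$$

On type $0$, the strategy pays for the human queries of $\tau'$ and at least $\gamma(\ell)$ for autoraters. By Lemma 4 and $p_0\ge5/6$, the right side is $O(\kappa_0\,\mathbb E_P\mathrm{cost}(\tau))$. Hence $B^*\gtrsim J^2\varepsilon^{-2}\log(1/\delta)$.

**(d) Prices above $V$.** Take $T=R$, let $S$ be any claim, and apply Lemma 4 to $(F_0,F_1)$. Type $0$ is a fixed input with true claims. On the other types, draw $X\sim(\mu_0+\mu_1)/2$ under $P$. By (13),
$$
J':=\sum_{i=1}^np_i\sqrt{T_i}\ \ge\ \frac18\int_0^R\eta^\beta\,d\sqrt t .
$$
Under $Q$, keep the type probabilities. Within each type $i\ge1$, move weight
$$
b_i=\min\{1/4,\ 3\varepsilon\sqrt{T_i}/J'\}
$$
from $\mu_0$ to $\mu_1$. Then $Q\ge P/2$. If no $b_i$ equals $1/4$, the mean increases by $3\varepsilon$. Otherwise it increases by at least $p_n/4>\beta/32=2\varepsilon$.

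Reveal the type for free, and fix a strategy $\tau$. Let $k_i$ be its expected cost on type $i$ under $P$. On that type, cut $\tau$ at its first call of price at least $T_i$. Earlier calls return the constant $S$, so what remains is a tree of human queries. Its expected cost under $\mu_0$ is at most $2k_i$. By Lemma 4, its value of $\Delta$ is $O(k_i/R)$.

A cut is reached with probability at most $k_i/T_i$. By (12), the leaves beyond the cuts add at most $2k_i/T_i$ to $\Delta$. Since $T_i\le R$, the full strategy has $\Delta\lesssim k_i/T_i$ on type $i$. Therefore
$$
\mathrm{KL}(P_\tau\|Q_\tau)\lesssim\sum_{i=1}^np_ib_i^2\frac{k_i}{T_i}\le\frac{9\varepsilon^2}{J'^2}\,\mathbb E_P\mathrm{cost}(\tau),
$$
and $B^*\gtrsim J'^2\varepsilon^{-2}\log(1/\delta)$.

Averaging the bounds (a)–(d) proves the lower bound.

Finally, suppose $\eta_k>64\varepsilon$, and take $c\le1$. Then $\Phi_{64\varepsilon}=\Phi_{c\varepsilon}=\Phi$ and $\Phi^2\ge\eta_kV\ge\varepsilon V$. This gives the last assertion of Theorem 1. ∎

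### B.5 Proof of Corollary 2

For part 1 we use the standard argument for randomized certificates. Fix $x$, and consider a tree that distinguishes $\{x\}$ from $F_{1-f(x)}$. For each $x'$ of the opposite label, the tree run on $x$ must query a coordinate where $x$ and $x'$ differ with probability at least $1/3$. So three times its query probabilities form a feasible vector $q$. This gives $\mathrm{FC}(f)\le3V_{\rm sheet}$.

Conversely, take an optimal $q$ for $x$. Query each coordinate $i$ independently with probability $\min(1,2q_i)$, and accept if all answers agree with $x$. An input of the opposite label is accepted with probability at most $e^{-2}$. Aborting before the cost exceeds $12\,\mathrm{FC}(f)$ adds at most $1/6$ to the error. Hence $V_{\rm sheet}\le12\,\mathrm{FC}(f)$.

In any format, each $x$ lies in some set $S^{f(x)}$, so $V\ge V_{\rm sheet}$. Since $\sqrt\eta\ge\eta$, the quantity $\Phi$ is nondecreasing in both $A$ and $V$. Worksheets have $A=0$, so $\Phi\ge\Phi_{\rm sheet}$.

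For part 2, Cauchy–Schwarz gives
$$
\Phi_{\rm verdict}^2=\Big(\int_0^R\sqrt\eta\,d\sqrt t\Big)^2\le\sqrt R\int_0^R\eta\,d\sqrt t\le\sqrt R\,\Phi .
$$
Squaring and rearranging completes the proof. ∎
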